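\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mb{x}}\newcommand{\w}{\mb{w}}\newcommand{\z}{\mb{z}}
\newcommand{\bu}{\mb{u}}\newcommand{\bv}{\mb{v}}\newcommand{\ba}{\mb{a}}
\newcommand{\A}{\mb{A}}\newcommand{\B}{\mb{B}}\newcommand{\D}{\mb{D}}
\newcommand{\I}{\mb{I}}\newcommand{\Lb}{\mb{L}}\newcommand{\M}{\mb{M}}
\newcommand{\Pb}{\mb{P}}\newcommand{\Q}{\mb{Q}}\newcommand{\Sg}{\mb{S}}
\newcommand{\U}{\mb{U}}\newcommand{\W}{\mb{W}}\newcommand{\X}{\mb{X}}
\newcommand{\Er}{\mb{E}}\newcommand{\Hb}{\mb{H}}
\newcommand{\al}{\bm{\alpha}}\newcommand{\tha}{\bm{\theta}}\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Xib}{\bm{\Xi}}\newcommand{\Pib}{\bm{\Pi}}\newcommand{\De}{\bm{\Delta}}
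\newcommand{\Bhat}{\widehat{\B}}\newcommand{\What}{\widehat{\W}}\newcommand{\Mhat}{\widehat{\M}}
\newcommand{\Dcal}{\mathcal{D}}\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}\newcommand{\Hcal}{\mathcal{H}}\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}\newcommand{\Rsc}{R_{\rm sc}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opn}[1]{\lVert#1\rVert_{\rm op}}
\newcommand{\fro}[1]{\lVert#1\rVert_{\rm F}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Minimax Transfer Regret for Meta-Learning Representations\\ with Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

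\begin{document}
\maketitle

\begin{abstract}
A learner who has solved many related bandit problems should solve the next one faster. We
determine by how much, for finite-armed linear contextual bandits whose parameters lie in an
unknown $r$-dimensional subspace of $\R^d$. The learner holds the logs of $T$ tasks, each played
adaptively for $m$ rounds, and faces a new task of horizon $N$. Cella, Lounici and Pontil bounded
its regret by $r\sqrt N(1\vee\sqrt{d/T})$ when $m\gtrsim N+d+T$. For well-conditioned tasks and
$m\gtrsim d$ we give an efficient greedy policy, which does not know $r$, with regret
$\sqrt{rN}+N\sqrt{rd/(mT)}$ up to logarithmic factors, for all $N$ and $T$. Its regret also never
exceeds the rate $\sqrt{dN}$ of learning from scratch. For tasks drawn from an arbitrary
distribution, with no diversity assumption, two further terms appear: $N\sqrt{r/m}\,(d/T)^{1/4}$
and $(r/T)(N\wedge\sqrt{dN})$. We prove matching lower bounds, valid even if the learner collects
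the logs itself. Logs much shorter than $d$ also suffice, either by exhaustive search or, when the
logging policy can be replayed, in polynomial time.
\end{abstract}

\section{Introduction}

Learning a representation on past tasks and reusing it on a new one is a basic form of
meta-learning. For linear regression with independent samples it is by now well understood
\citep{tripuraneni,boursier,niu,cai}. Bandit tasks are harder, because the arms in a log were
chosen in reaction to its earlier rewards. Estimates of the individual tasks are then biased, and
a bias does not average out as tasks accumulate.

This paper studies the model of \citet{clp}, in which a greedy policy uses a subspace learned from
$T$ bandit logs of length $m$. Their main result is a transfer regret of order
$r\sqrt N(1\vee\sqrt{d/T})$. It asks for $m\geq N$ and $m\gtrsim d+T$, and its constant depends on
the smallest nonzero singular value of the task matrix. The bound stops improving once $T\geq d$.
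We remove these restrictions and identify the optimal dependence on $N$, $T$, $m$, $d$ and $r$.

\paragraph{Contributions.} First, we estimate the representation from logs of unknown adaptive
policies, with an error that vanishes as $T\to\infty$ and with no eigengap condition
(Theorems~\ref{th:spectral} and~\ref{th:short}). Second, we deduce a regret bound for every horizon
(Corollary~\ref{cor:fixed}). In the setting of \citet{clp} it is smaller than theirs by at least a
factor $\sqrt r$, up to logarithms. Third, for randomly drawn tasks we find the minimax transfer
regret up to logarithmic factors, both with and without task diversity
(Corollary~\ref{cor:random} and Theorem~\ref{th:lower}). To our knowledge, neither rate was known.

\paragraph{Literature Review.} After \citet{clp}, the closest work is that of \citet{kausik}. They
obtain regret $\min\{d\sqrt N,\,r\sqrt N+\lambda^{-1}\lambda_A^{-3}N\sqrt{rd/T}\}$, where $\lambda$
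measures task diversity and $\lambda_A$ measures action coverage, together with a lower bound. They
do not require random contexts in the new task, so their model differs from ours. They do need
$\lambda>0$ and non-adaptive logs, and their transfer term does not vanish as the logs grow longer.
\citet{lin} also give efficient algorithms for learning and transferring bandit representations.
The rate $T\sqrt{rm}+\sqrt{rdTm}$ of \citet{yang21} and \citet{clpp} concerns the regret on the
training tasks. Sequences of tasks with ellipsoidal action sets are studied by \citet{qin} under
diversity and by \citet{duong24,duong26} without it. In the latter case the known upper and lower
bounds do not match, and our results do not address that model.

For independent samples, \citet{niu} prove the lower bound
$\sqrt{d/(mT\lambda)}+\sqrt{d/(m^2T\lambda^2)}$ on the angle to the true subspace and match it for
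well-conditioned tasks. \citet{cai} give sharp rates in terms of the geometry of the tasks. We
attain the former expression with adaptive data, and claim no novelty for independent samples.

We borrow several tools. Multiplying estimates from two halves of a sample appears in
\citet{kong}, \citet{niu} and \citet{kausik}. Our weights are the decorrelating weights of
\citet{deshpande}, and simulating a policy to invert its covariance is the idea of \citet{neu}. Our
fallback test follows \citet{lepski}, and a fallback to $\R^d$ is also used by \citet{kausik}. Our
lower bound draws the task coefficients at random, as \citet{niu} do.

\paragraph{Notation.} Vectors and matrices are bold. We write $\norm\cdot$, $\opn\cdot$ and
$\fro\cdot$ for the Euclidean, operator and Frobenius norms, $\ran(\A)$ for the range, and
$\lambda_i(\A)$ for the $i$-th largest eigenvalue. Matrices carry the trace inner product, and
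$\Pb_V$ is the orthogonal projector onto $V$. We set $[n]=\{1,\dots,n\}$. The letters $C,c$ denote
positive absolute constants that may change from line to line. The constants $C_0,C_1,C_2$ are
absolute, sufficiently large, and fixed in this order.

\section{Problem Setting}

We describe the bandit tasks first, and then what the learner knows about them.

\subsection{Contextual Bandits with a Shared Representation}

There are $T$ training tasks of $m\geq2$ rounds each, followed by a new task $T+1$ of $N$ rounds.
Task $t$ has parameter $\w_t=\B\al_t$, where $\B\in\R^{d\times r}$ is unknown and has orthonormal
columns. In round $n$ of task $t$, a set $\Dcal_{t,n}\subset\R^d$ of $K$ arms is shown, an arm
$\x_{t,n}\in\Dcal_{t,n}$ is chosen, and the reward is
\[
y_{t,n}=\ip{\x_{t,n}}{\w_t}+\eta_{t,n}.
\]
The training tasks may be interleaved in any fixed order, for instance in parallel or one after
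another. Let $\Fcal_{t,n}$ be the $\sigma$-field of everything that precedes round $(t,n)$, in all
tasks, and let $\E_{t,n}$ be the conditional expectation given it. Let $\Gcal_{t,n}$ contain in
addition $\Dcal_{t,n}$ and $\x_{t,n}$.

\begin{assumption}[Arms and parameters]\label{as:arms}
Each $\Dcal_{t,n}$ is drawn from an unknown law $p$, independently of $\Fcal_{t,n}$. Each of its $K$
arms $\x$ satisfies $\E\exp(\ip\x\bv^2/C_\x^2)\leq2$ for all unit $\bv$. Moreover $\norm{\w_t}\leq1$.
\end{assumption}

\noindent Put $G=1\vee C_\x\sqrt{\log_2(2K)}$. For unit $\bv$ and $Z=\max_{\x\in\Dcal}|\ip\x\bv|$,
Jensen's inequality gives
\begin{equation}\label{eq:G}
\E\, e^{Z^2/G^2}\leq(2K)^{1/\log_2(2K)}=2,\qquad\text{so}\qquad \E Z^2\leq G^2,\quad \E Z^4\leq2G^4 .
\end{equation}
These bounds therefore hold for the chosen arm, whatever the policy.

\begin{assumption}[Coverage]\label{as:cover}
There is $\kappa>0$ such that $\Sg_{t,n}:=\E_{t,n}[\x_{t,n}\x_{t,n}^\top]\succeq\kappa\I$ in every
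training round. For every $\tha\in\R^d$, the greedy arm $\x\in\argmax_{\x'\in\Dcal}\ip{\x'}\tha$,
with ties broken uniformly, satisfies $\E[\x\x^\top]\succeq\kappa\I$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
$\E[e^{s\eta_{t,n}}\mid\Gcal_{t,n}]\leq e^{s^2/2}$ for all $s\in\R$.
\end{assumption}

Other noise levels and norm bounds reduce to these by rescaling arms and rewards.
Assumption~\ref{as:cover} holds in the setting of \citet{clp}, whose logs come from a greedy policy.
They use their assumption on the arms, through \citet[Lemma~10]{oh}, to bound the second moment of a
greedy arm below by a multiple of the average arm covariance $\bm\Sigma$. Their restricted strong
convexity condition in turn bounds $\lambda_d(\bm\Sigma)$ below, because its cone contains
$\bu\bv^\top$ for every $\bu\in\R^d$ when $\bv$ is a leading right singular vector.

Fix $\delta\in(0,1]$ and put
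\[
\chi=G^2/\kappa\geq1,\qquad \ell=\log(16\,dTmN/\delta).
\]
The symbol $\Ot$ hides factors polynomial in $G$, $\chi$ and $\ell$. Our procedures are tuned with
$G$ and, unlike those of \citet{clp}, with $\kappa$. They use neither $r$ nor any measure of task
diversity.

\subsection{Meta-Learning from Bandit Logs}

The learner receives the logs $(\x_{t,n},y_{t,n})_{t\in[T],n\in[m]}$ and wants a small transfer regret
\[
R(N)=\sum_{n=1}^N\ \max_{\x\in\Dcal_{T+1,n}}\ip{\x-\x_{T+1,n}}{\w_{T+1}} .
\]
The benchmark is the rate of learning from scratch, $\Rsc=N\wedge\sqrt{dN}$. We consider three regimes.
\begin{itemize}
\item[(L)] \emph{Long logs:} $m\geq200\chi^2d\ell$, and nothing else is known about the logging policy.
Up to logarithmic factors, this contains the setting of \citet{clp}.
\item[(S)] \emph{Short logs:} the same, but only $m\geq400\chi^2r\ell$.
\item[(R)] \emph{Replayable logs:} $m\geq2$ is arbitrary. The learner knows the
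$\Fcal_{t,n}$-measurable rule $\pi_{t,n}(\cdot\mid\Dcal)$ that selected each logged arm. It also
holds a pool of $Tm$ decision sets, without rewards, drawn i.i.d.\ from $p$ independently of the
training phase.
\end{itemize}

Let $\W=[\w_1,\dots,\w_T]$, $\M=\W\W^\top/T$ and $\lambda_T=\lambda_r(\M)\in[0,1/r]$. We call the
tasks \emph{well conditioned} if $\lambda_T\geq c/r$. Our rates are expressed through
\begin{equation}\label{eq:phi}
\phi(\lambda)=\frac d{mT}+\min\Big\{\frac1m\sqrt{\frac dT},\ \frac d{m^2T\lambda}\Big\},\qquad
\phi_0=\phi(0),\qquad h(\w)=\w^\top(\M+\phi_0\I)^{-1}\w .
\end{equation}
The leverage $h(\w)$ measures how unusual $\w$ is among the training tasks. Its average over them is
at most $r$, and $h(\w_{T+1})\leq1/\lambda_T$.

\section{A Greedy Policy with a Fallback}

Suppose that the training phase has produced $\Bhat\in\R^{d\times\hat r}$ with orthonormal columns,
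where $\hat r=0$ is allowed. Put $\Q=\I-\Bhat\Bhat^\top$. In this section we drop the index $T+1$.

After $n$ rounds of the new task, compute a least squares estimate over $\ran(\Bhat)$ and one over
$\R^d$. Let $\widetilde\w_n$ and $\overline\w_n$ be their respective projections onto the unit ball.
With $\rho_n(q)=C_0\chi\sqrt{(q+\ell)/n}$, set
\begin{equation}\label{eq:theta}
\tha_n=\widetilde\w_n\ \text{ if }\ \norm{\widetilde\w_n-\overline\w_n}\leq2\rho_n(d),
\qquad \tha_n=\overline\w_n\ \text{ otherwise.}
\end{equation}

\begin{algorithm}[h]
\caption{Greedy Policy with a Fallback}\label{alg}
\begin{algorithmic}[1]
\REQUIRE representation $\Bhat$, parameters $\chi$ and $\ell$
\STATE set $\tha_0=\mb0$
\FOR{$n=1,\dots,N$}
\STATE play $\x_n\in\argmax_{\x\in\Dcal_n}\ip\x{\tha_{n-1}}$, breaking ties uniformly
\STATE receive $y_n$ and compute $\tha_n$ by \eqref{eq:theta}
\ENDFOR
\end{algorithmic}
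\end{algorithm}

\subsection{From Representation Error to Transfer Regret}

The next lemma is a routine least squares bound, proved in Appendix~\ref{app:ls}.

\begin{lemma}\label{le:ls}
Let $V$ be a $q$-dimensional subspace chosen before the new task starts. With probability at least
$1-\delta/16$, for all $n\in[N]$, the projected least squares estimate over $V$ is within
$4\chi\norm{\w-\Pb_V\w}+\rho_n(q)$ of $\w$.
\end{lemma}

\begin{theorem}\label{th:regret}
Under Assumptions~\ref{as:arms}--\ref{as:noise}, with probability at least $1-\delta/2$,
Algorithm~\ref{alg} satisfies
\[
R(N)\leq CG\chi\ell\,\min\Big\{\Rsc,\ \sqrt{(\hat r+1)N}+N\norm{\Q\w_{T+1}}\Big\}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:ls} to $\ran(\Bhat)$ and to $\R^d$, and let $e_n=\norm{\widetilde\w_n-\w}$. In the
first case of \eqref{eq:theta}, $\norm{\tha_n-\w}=e_n\leq3\rho_n(d)$. In the second,
$\norm{\tha_n-\w}\leq\rho_n(d)<e_n$. Hence for $n\geq1$,
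\[
\norm{\tha_n-\w}\leq\min\{2,\ 3\rho_n(d),\ 4\chi\norm{\Q\w}+\rho_n(\hat r)\}.
\]
Since $\x_n$ is greedy, the regret of round $n$ is at most
$2\max_{\x\in\Dcal_n}|\ip\x{\tha_{n-1}-\w}|$. The set $\Dcal_n$ is independent of $\tha_{n-1}$. So by
\eqref{eq:G} this is at most $2G\sqrt\ell\,\norm{\tha_{n-1}-\w}$, except with probability
$2e^{-\ell}$. Take a union bound and sum over $n$.
\end{proof}

\section{Learning the Representation from Adaptive Logs}

Let $k=\lfloor m/2\rfloor\geq m/3$, and split each log into halves $H_1=[k]$ and
$H_2=\{k+1,\dots,2k\}$. From $H_j$ we build a matrix $\What_j\in\R^{d\times T}$, called a
\emph{sketch}, whose $t$-th column estimates $\w_t$. The two sketches are dependent, since the second
half of a log was played in reaction to the first. It is enough that their errors have the following
structure, up to a small remainder. Put $\nu^2=C_1\chi^2\ell/m$.

\begin{definition}[Martingale noise]\label{def:noise}
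A pair $\Xib_1,\Xib_2\in\R^{d\times T}$ is a martingale noise if column $t$ of $\Xib_j$ equals
$\sum_{n\in H_j}\bm\zeta_{t,n}$, where $\bm\zeta_{t,n}$ is determined by the end of round $(t,n)$ and,
almost surely,
\[
\E\big[e^{\ip\bv{\bm\zeta_{t,n}}}\mid\Hcal_{t,n}\big]\leq e^{\bv^\top\bm\Gamma_{t,n}\bv/2}
\quad\text{for all }\bv\in\R^d,\qquad \sum_{n\in H_j}\bm\Gamma_{t,n}\preceq\nu^2\I .
\]
Here $\Hcal_{t,n}$ is $\Fcal_{t,n}$ or $\Gcal_{t,n}$, and $\bm\Gamma_{t,n}\succeq0$ is
$\Hcal_{t,n}$-measurable.
\end{definition}

\paragraph{Decorrelated Sketches.} Fix a subspace $V$ and let $\mu=k\kappa/(8\ell)$. Given one half of
one log, renumber its rounds as $1,\dots,k$. Put $\bar\x_n=\Pb_V\x_n$, $\Lb_0=\Pb_V$ and
\begin{equation}\label{eq:weights}
\z_n=\frac{\Lb_{n-1}\bar\x_n}{\mu+\norm{\bar\x_n}^2},\qquad \Lb_n=\Lb_{n-1}-\z_n\bar\x_n^\top .
\end{equation}
The corresponding column of the sketch is $\sum_n\z_ny_n$.

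\begin{lemma}\label{le:decor}
Let $V$ be deterministic, of dimension $1\leq q\leq m/(200\chi^2\ell)$. Let $\W^*$ be deterministic,
with columns $\w_t^*$ in the unit ball of $V$. The decorrelated sketches satisfy
$\What_j=\W^*+\D_j+\Xib_j$ for a martingale noise $(\Xib_1,\Xib_2)$. For each $u\geq1$, with
probability at least $1-2e^{-u}$,
\[
\max_j\fro{\D_j}^2\leq\frac{\nu^2}2\Big(u+\frac1{G^2}\sum_{t,n}\ip{\x_{t,n}}{\w_t-\w_t^*}^2\Big).
\]
\end{lemma}

\paragraph{Replayed Sketches.} In regime (R), let $\widehat\Sg_{t,n}$ be the average of
$\sum_{\x\in\Dcal}\pi_{t,n}(\x\mid\Dcal)\x\x^\top$ over the sets $\Dcal$ in the pool. Put
$\A_{t,n}=\widehat\Sg_{t,n}^{-1}$ if $\widehat\Sg_{t,n}\succeq\kappa\I/2$, and $\A_{t,n}=\mb0$
otherwise. Let $\bar y_{t,n}$ be $y_{t,n}$ clipped at $\pm C_0G\sqrt\ell$. Column $t$ of $\What_j$ is
$k^{-1}\sum_{n\in H_j}\A_{t,n}\x_{t,n}\bar y_{t,n}$.

\begin{lemma}\label{le:replay}
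The replayed sketches satisfy $\What_j=\W+\D_j+\Xib_j$ for a martingale noise $(\Xib_1,\Xib_2)$, where
$\max_j\fro{\D_j}^2\leq\nu^2d$ with probability at least $1-\delta/16$.
\end{lemma}

The next lemma is the reason for using two halves. In a fixed direction, the product of their errors
grows like $\sqrt T$, whereas the square of either error grows like $T$.

\begin{lemma}\label{le:cross}
Let $\Er_j=\D_j+\Xib_j$ for a martingale noise $(\Xib_1,\Xib_2)$. Fix $\A\in\R^{d\times T}$, an
orthogonal projector $\Pib$ of rank at most $q$, and $u\geq1$. Outside an event of probability
$8e^{-u}$, the bound $\max_j\fro{\D_j}^2\leq\nu^2u$ implies
\[
\max_j|\ip\A{\Er_j}|\leq3\nu\sqrt u\,\fro\A,\qquad
|\ip{\Pib\Er_1}{\Er_2}|\leq C\nu^2\sqrt{u(qT+u)} .
\]
\end{lemma}

\noindent Lemmas~\ref{le:decor}--\ref{le:cross} are proved in Appendix~\ref{app:sketch}.

\subsection{Controlling the Representation Error}

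In regime (L) take the decorrelated sketches with $V=\R^d$, and in regime (R) the replayed ones. Put
\[
\Mhat=\frac1{2T}\big(\What_1\What_2^\top+\What_2\What_1^\top\big),\qquad \tau=C_2\chi^2\ell^2\phi_0 .
\]
The \emph{spectral estimator} $\Bhat$ consists of the eigenvectors of $\Mhat$ with eigenvalue larger
than $\tau$. It runs in polynomial time, given access to the rules $\pi_{t,n}$ in regime (R).

\begin{theorem}[Spectral estimator]\label{th:spectral}
Let Assumptions~\ref{as:arms}--\ref{as:noise} hold, in regime {\rm(L)} or {\rm(R)}. With probability
at least $1-\delta/2$ we have $\hat r\leq r$, $\tr(\Q\M)\leq9r\tau$ and
\[
\norm{\Q\w}^2\leq C\chi^4\ell^4\,h(\w)\,\phi(\lambda_T)\qquad\text{for all }\w\in\ran(\B).
\]
\end{theorem}

In regime (S) a log is too short to be decorrelated in $\R^d$. It can still be decorrelated in the sum
of two candidate subspaces, which is enough to test one against the other.

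\begin{theorem}[Short logs]\label{th:short}
Let Assumptions~\ref{as:arms}--\ref{as:noise} hold, in regime {\rm(S)}. There is an estimator, computed
by exhaustive search and without knowledge of $r$, such that $\hat r\leq r$ and
$\tr(\Q\M)\leq18r\tau$ with probability at least $1-\delta/2$.
\end{theorem}

\paragraph{Result Discussion.} For unit $\w\in\ran(\B)$, Theorem~\ref{th:spectral} gives
$\norm{\Q\w}^2=\Ot(d/(mT\lambda_T)+d/(m^2T\lambda_T^2))$. This is the expression in the lower bound of
\citet{niu}, so adaptive logging costs only the factors hidden in $\Ot$. The corresponding bound of
\citet{clp} is $r(1+d/T)/(m\lambda_T)$, which does not tend to zero with $T$. The trace bounds hold
even if $\lambda_T=0$. Both theorems are proved in Appendix~\ref{app:repr}.

\subsection{Regret Bounds for Meta-Learning}

We can now state the main result, first for fixed tasks.

\begin{corollary}\label{cor:fixed}
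Let Assumptions~\ref{as:arms}--\ref{as:noise} hold, in regime {\rm(L)} or {\rm(R)}. With probability
at least $1-\delta$, Algorithm~\ref{alg} with the spectral estimator satisfies
\begin{equation}\label{eq:main}
R(N)\leq CG\chi^3\ell^3\min\Big\{\Rsc,\ \sqrt{rN}+N\sqrt{h(\w_{T+1})\,\phi(\lambda_T)}\Big\}.
\end{equation}
In particular, for well-conditioned tasks,
\[
R(N)=\Ot\bigg(\min\bigg\{\Rsc,\ \sqrt{rN}+N\sqrt{\frac{rd}{mT}\Big(1+\frac rm\Big)}\bigg\}\bigg).
\]
\end{corollary}

\paragraph{Result Discussion.} If $N\leq m$ and $h(\w_{T+1})\leq Cr$, then \eqref{eq:main} is
$\Ot(\sqrt{rN}(1\vee\sqrt{d/T}))$. This improves Corollary~1 of \citet{clp} by a factor $\sqrt r$. The
lower bound $r\sqrt N$ quoted there concerns infinite action sets, so there is no conflict. If the
singular value $\sigma_r(\W)=\sqrt{T\lambda_T}$ is kept explicit, their argument gives
\[
r\sqrt N+rN\sqrt{(1+d/T)/(m\lambda_T)} .
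\]
For every value of $\lambda_T$, the bound \eqref{eq:main} gains $\sqrt r$ on the first term and at
least $r$ on the second. For well-conditioned tasks and $m\geq r$, we reach the rate $\sqrt{rN}$ of a
learner who knows $\B$ as soon as $mT\geq dN$.

\begin{proof}
Insert Theorem~\ref{th:spectral} into Theorem~\ref{th:regret}. For the second claim use
$h(\w_{T+1})\leq1/\lambda_T\leq r/c$.
\end{proof}

Now let $\w_1,\dots,\w_{T+1}$ be i.i.d., with $\w_{T+1}$ independent of the training phase. The
assumptions are understood conditionally on the tasks. Let $\mathcal P_\lambda$ be the class of task
laws supported on the unit ball of some $r$-dimensional subspace and satisfying
$\lambda_r(\E\,\w\w^\top)\geq\lambda$. The class $\mathcal P_0$ carries no diversity assumption. Define
\[
\Phi_0=\min\Big\{\Rsc,\ \sqrt{rN}+N\sqrt{r\phi_0}+\frac rT\Rsc\Big\},\qquad
\Phi_\lambda=\min\Big\{\Rsc,\ \sqrt{rN}+N\sqrt{r\phi(\lambda)}\Big\}\quad(\lambda>0).
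\]

\begin{corollary}\label{cor:random}
Let Assumptions~\ref{as:arms}--\ref{as:noise} hold and take $\delta=N^{-2}$. Run Algorithm~\ref{alg}
with the estimator of Theorem~\ref{th:spectral} or~\ref{th:short}, according to the regime.
\begin{itemize}
\item[\rm(i)] In each of the three regimes, $\E R(N)=\Ot(\Phi_0)$ for every law in $\mathcal P_0$.
\item[\rm(ii)] In regimes {\rm(L)} and {\rm(R)}, if $T\lambda\geq8\ell$, then
$\E R(N)=\Ot(\Phi_\lambda)$ for every law in $\mathcal P_\lambda$.
\end{itemize}
\end{corollary}

\begin{proof}
We use the matrix Chernoff bound \citep{tropp}: if $\X_1,\dots,\X_T$ are i.i.d.\ $r\times r$ matrices
with mean $\I$ and $0\preceq\X_t\preceq b\I$, then $T^{-1}\sum_t\X_t\succeq\I/2$ except with
probability $re^{-T/(8b)}$. All failure events below have total probability at most $2\delta$. Since
$\E R(N)^2\leq4G^2N^2$, they contribute at most $CG$ to $\E R(N)$.

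(i) Let $\beta=T/(16\ell)$. If $\beta<1$, then $\Phi_0\geq\Rsc/(16\ell)$ and Theorem~\ref{th:regret}
suffices. Assume $\beta\geq1$. We discard unusual tasks, in the manner of \citet{dunagan}. Let
$\Omega_0$ be the unit ball of $\R^r$, and define recursively
\[
\A_i=\phi_0\I+\E[\al\al^\top1\{\al\in\Omega_i\}],\qquad
\Omega_{i+1}=\{\al\in\Omega_i:\al^\top\A_i^{-1}\al\leq\beta\}.
\]
Because $1-s\leq-\log s$,
\[
\beta\,\Prob(\al\in\Omega_i\setminus\Omega_{i+1})\leq\tr\big(\A_i^{-1}(\A_i-\A_{i+1})\big)
\leq\log\det\A_i-\log\det\A_{i+1}.
\]
Let $\Omega=\bigcap_i\Omega_i$ and $\A=\lim_i\A_i$. Summing over $i$ gives
$\Prob(\al\notin\Omega)\leq r\log(1+1/\phi_0)/\beta\leq16r\ell^2/T$. When $\al_{T+1}\notin\Omega$ we
use the bound $\Ot(\Rsc)$ of Theorem~\ref{th:regret}, which accounts for the last term of $\Phi_0$.

On $\Omega$ we have $\al^\top\A^{-1}\al\leq\beta$. Apply the Chernoff bound with $b=2\beta$ to the
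matrices $\A^{-1/2}(\al_t\al_t^\top1\{\al_t\in\Omega\}+\phi_0\I)\A^{-1/2}$. Except with probability
$re^{-\ell}$, it gives $\A\preceq2(\B^\top\M\B+\phi_0\I)$. Averaging over the new task alone,
\[
\E\big[\norm{\Q\w_{T+1}}^21\{\al_{T+1}\in\Omega\}\big]\leq\tr(\B^\top\Q\B\A)
\leq2\tr(\Q\M)+2r\phi_0=\Ot(r\phi_0).
\]
Theorem~\ref{th:regret} and Jensen's inequality finish the proof of (i).

(ii) Let $\A=\E\,\al\al^\top$. The Chernoff bound with $b=1/\lambda$ gives
$\B^\top\M\B\succeq\A/2$, except with probability $re^{-\ell}$. Then
$\phi(\lambda_T)\leq\phi(\lambda/2)\leq2\phi(\lambda)$, and the mean of $h(\w_{T+1})$ over the new task
is at most $2r$. Apply \eqref{eq:main} and Jensen's inequality.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{th:lower}
There are absolute constants $c,c_*>0$ with the following property. Let $d\geq2r$, $K\geq2$ and
$0\leq\lambda\leq\lambda_*:=c_*/(r+\log(2T))$. There is a law $p$, with standard Gaussian arms and with
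$\E[\x\x^\top]=\I$ for every greedy arm, such that under $\mathcal N(0,1)$ noise every learner has
\[
\sup_{\mathcal P_\lambda}\ \E R(N)\geq\frac{c\,\Phi_\lambda}{\sqrt{\log(2T)}} .
\]
This holds even if the learner knows $p$, $r$ and $\lambda$ and chooses all training arms adaptively.
\end{theorem}

\paragraph{Result Discussion.} Up to logarithmic factors, the minimax transfer regret is thus $\Phi_0$
without diversity, in all three regimes. It is $\Phi_\lambda$ for $8\ell/T\leq\lambda\leq\lambda_*$ in
regimes (L) and (R). This range extends to within a logarithmic factor of the largest possible
diversity $1/r$. For $T\geq d$ and $m\geq r$, the cost per round of not knowing the representation is
$\sqrt{r/m}\,(d/T)^{1/2}$ for well-conditioned tasks and $\sqrt{r/m}\,(d/T)^{1/4}$ in general. The
slower rate is caused by directions too weak to be detected in the logs. The term $(r/T)\Rsc$ is caused
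by directions that never occur in them. The proof is in Appendix~\ref{app:lower}.

\section{Conclusions}

We determined the minimax regret of transferring a linear representation from bandit logs to a new
finite-armed task, up to logarithmic factors and for fixed $C_\x$ and $\kappa$. A greedy policy attains
it without knowing the rank or the diversity of the tasks. We have not optimized the powers of $\chi$
and $\ell$. For logs with $m\ll d$ from an unknown policy, two questions remain open: whether the rate
$\Phi_0$ can be reached in polynomial time, and whether diversity improves it to $\Phi_\lambda$.

\appendix
\begin{center}{\huge\bf Appendix}\end{center}

\noindent The remaining proofs are arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:ls} recalls two standard tools and proves Lemma~\ref{le:ls}.
\item Appendix~\ref{app:sketch} analyzes the sketches, and Appendix~\ref{app:repr} the two estimators
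built from them.
\item Appendix~\ref{app:lower} proves the lower bound.
\end{itemize}

\begin{center}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline
$T$, $m$, $k$, $N$ & number of logs, their length, half of that length, horizon of the new task\\
$G$, $\kappa$, $\chi$ & size of a chosen arm, coverage constant, ratio $G^2/\kappa$\\
$\M$, $\lambda_T$ & second moment of the training tasks, its $r$-th eigenvalue\\
$\nu^2$, $\tau$ & noise level $C_1\chi^2\ell/m$ of a sketch, threshold $C_2\chi^2\ell^2\phi_0$\\
$\Q$ & projector onto the complement of the learned subspace\\\hline
\end{tabular}
\end{center}

\section{Controlling the Least Squares Error}\label{app:ls}

We use two standard facts \citep[Chapters~2 and~4]{vershynin}.

\emph{Bernstein's inequality.} If $Z_1,\dots,Z_n$ are adapted and
$\E[e^{|Z_i|/b}\mid\text{past}]\leq2$, then
$|\sum_i(Z_i-\E[Z_i\mid\text{past}])|\leq Cb(\sqrt{nu}+u)$ with probability at least $1-2e^{-u}$. The
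usual proof for independent variables applies, with conditional moment generating functions.

\emph{Nets.} The unit sphere of $\R^q$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^q$.
For $\varepsilon=1/4$, the norm of a linear, bilinear or quadratic form is at most twice its largest
absolute value on the net.

\begin{proof}[Proof of Lemma~\ref{le:ls}]
The case $q=0$ is trivial. Let the columns of $\U$ be an orthonormal basis of $V$, and write
$\w-\Pb_V\w=\epsilon\bv$ with $\epsilon\geq0$ and $\norm\bv=1$. Put
$\widehat\Sg=n^{-1}\sum_{i\leq n}\x_i\x_i^\top$, and let $\overline\Sg$ be the average of the
conditional second moments of these arms. Then $\kappa\I\preceq\overline\Sg\preceq G^2\I$.

For unit $\bu,\bu'$, the variables $\ip{\x_i}\bu\ip{\x_i}{\bu'}$ and $\ip{\x_i}\bu\eta_i$ satisfy
Bernstein's hypothesis with $b=CG^2$, and the latter are conditionally centered. Let $n\geq q+\ell$.
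By a union bound over a net, except with probability $e^{-\ell}$, the quantities
\[
\opn{\U^\top(\widehat\Sg-\overline\Sg)\U},\qquad\norm{\U^\top(\widehat\Sg-\overline\Sg)\bv},\qquad
\Big\lVert\frac1n\sum_{i\leq n}\U^\top\x_i\eta_i\Big\rVert
\]
are all at most $\xi:=CG^2\sqrt{(q+\ell)/n}$. If $\xi\leq\kappa/2$, then
$\U^\top\widehat\Sg\U\succeq\kappa\I/2$, and the least squares coefficients satisfy
\[
\widehat\al-\U^\top\w=(\U^\top\widehat\Sg\U)^{-1}\U^\top
\Big(\epsilon\widehat\Sg\bv+\frac1n\sum_{i\leq n}\x_i\eta_i\Big).
\]
Hence $\norm{\U\widehat\al-\w}\leq\epsilon+3\chi\epsilon+2\xi/\kappa\leq4\chi\epsilon+\rho_n(q)$.
Projection onto the unit ball does not increase this error. If $n<q+\ell$ or $\xi>\kappa/2$, then
$\rho_n(q)\geq2$ and the claim is trivial. Finally, $Ne^{-\ell}\leq\delta/16$.
\end{proof}

\section{Controlling the Sketches}\label{app:sketch}

\begin{proof}[Proof of Lemma~\ref{le:decor}]
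Consider one half of the log of task $t$. By \eqref{eq:weights},
$\sum_n\z_n\bar\x_n^\top=\Pb_V-\Lb_k$. Since $\w_t^*\in V$,
\begin{equation}\label{eq:decomp}
\sum_n\z_ny_n=\w_t^*+\Big(-\Lb_k\w_t^*+\sum_n\z_n\ip{\x_n}{\w_t-\w_t^*}\Big)+\sum_n\z_n\eta_n .
\end{equation}
The bracket defines column $t$ of $\D_j$, and the last sum that of $\Xib_j$. Expanding
\eqref{eq:weights} gives
\begin{equation}\label{eq:energy}
\Lb_n\Lb_n^\top=\Lb_{n-1}\Lb_{n-1}^\top-(2\mu+\norm{\bar\x_n}^2)\z_n\z_n^\top .
\end{equation}
Therefore $\opn{\Lb_k}\leq1$ and
\begin{equation}\label{eq:zz}
\sum_n\z_n\z_n^\top\preceq\frac{\I}{2\mu}\preceq\frac{12\chi\ell}{G^2m}\,\I .
\end{equation}
The weight $\z_n$ is $\Gcal_{t,n}$-measurable, so Definition~\ref{def:noise} holds with
$\bm\Gamma_{t,n}=\z_n\z_n^\top$.

It remains to show that $\Lb_k$ is tiny for most tasks. Fix an orthonormal basis of $V$. For a basis
vector $\bv$ let $\bu_n=\Lb_n^\top\bv\in V$. This vector is nonzero, since each matrix
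$\I-\bar\x_n\bar\x_n^\top/(\mu+\norm{\bar\x_n}^2)$ is invertible. Put
\[
Z_n=\frac{\ip{\bu_{n-1}}{\x_n}}{\norm{\bu_{n-1}}},\qquad Y_n=\frac{Z_n^2}{1+\norm{\bar\x_n}^2/\mu}.
\]
By \eqref{eq:energy}, $\norm{\bu_n}^2\leq\norm{\bu_{n-1}}^2(1-Y_n/\mu)$, and so
$\norm{\bu_k}^2\leq\exp(-\sum_nY_n/\mu)$.

Since $\bu_{n-1}$ is $\Fcal_{t,n}$-measurable, $s:=\E_{t,n}Z_n^2\geq\kappa$. We have
$k\geq64\chi^2q\ell$, so $2G^4q/\mu\leq\kappa$. The Cauchy--Schwarz inequality and \eqref{eq:G} give
\[
s^2\leq\E_{t,n}Y_n\cdot\E_{t,n}\big[Z_n^2(1+\norm{\bar\x_n}^2/\mu)\big]
\leq\E_{t,n}Y_n\cdot(s+2G^4q/\mu)\leq2s\,\E_{t,n}Y_n .
\]
Thus $\E_{t,n}Y_n\geq\kappa/2$, while $\E_{t,n}Y_n^2\leq2G^4$. With $\beta=\kappa/(4G^4)$, the
inequality $e^{-y}\leq1-y+y^2/2$ for $y\geq0$ yields
\begin{equation}\label{eq:drift}
\E_{t,n}e^{-\beta Y_n}\leq e^{-1/(16\chi^2)} .
\end{equation}

Call a task \emph{bad} if $\sum_nY_n\leq k\kappa/8$ for some basis vector. Fix $i$ distinct tasks and
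one basis vector for each. Multiply \eqref{eq:drift} over their $ik$ rounds, in the order in which these
are played, and apply Markov's inequality. The probability that all $i$ sums are at most $k\kappa/8$ is
at most $e^{-ik/(32\chi^2)}$. There are at most $(Tq)^i\leq e^{ik/(64\chi^2)}$ such choices. Taking
$i=\lceil64\chi^2u/k\rceil$ shows that at most $64\chi^2u/k$ tasks are bad, except with probability
$e^{-u}$.

Every other task has $\fro{\Lb_k}^2\leq qe^{-k\kappa/(8\mu)}=qe^{-\ell}\leq1/(Tm)$. By
\eqref{eq:decomp} and \eqref{eq:zz},
\[
\fro{\D_j}^2\leq\frac2m+\frac{128\chi^2u}k+\frac{24\chi\ell}{G^2m}\sum_{t,n}\ip{\x_{t,n}}{\w_t-\w_t^*}^2 .
\]
A union bound over $j=1,2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:replay}]
Add the pool to all the $\sigma$-fields. By independence the assumptions remain valid, and $\A_{t,n}$
becomes $\Fcal_{t,n}$-measurable. We drop the indices where convenient. Let
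$\bm\zeta_{t,n}=k^{-1}\A(\x\bar y-\E_{t,n}[\x\bar y])$. We have $\opn\A\leq2/\kappa$ and
$|\bar y|\leq C_0G\sqrt\ell$. So by \eqref{eq:G}, Definition~\ref{def:noise} holds with
$\Hcal_{t,n}=\Fcal_{t,n}$ and $\bm\Gamma_{t,n}=C\chi^2\ell k^{-2}\I$. Column $t$ of $\D_j$ is the
average over $n\in H_j$ of
\[
(\A\Sg-\I)\w_t+\A\,\E_{t,n}[\x(\bar y-y)] .
\]
The reward is conditionally $CG$-subGaussian. Hence the second term has norm at most
$(2G/\kappa)(\E_{t,n}(\bar y-y)^2)^{1/2}\leq C\chi e^{-\ell}$.

For the first term, both cases in the definition of $\A$ give
\[
\opn{\A\Sg-\I}\leq\min\{3\chi,\ 2\opn{\widehat\Sg-\Sg}/\kappa\}.
\]
Given the training phase, $\widehat\Sg$ is an average of $Tm$ i.i.d.\ matrices with mean $\Sg$. Let
$s=(d+\ell)/(Tm)$. By \eqref{eq:G}, Bernstein's inequality and a net,
$\opn{\widehat\Sg-\Sg}\leq CG^2(\sqrt s+s)$ except with probability $e^{-\ell}$. In that case
$\opn{\A\Sg-\I}\leq C\chi\sqrt s$. A union bound over the $Tm$ rounds gives
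$\fro{\D_j}^2\leq C\chi^2Ts\leq\nu^2d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:cross}]
Let $\A'$ be a random matrix whose column $\ba_t$ is determined before half $H_j$ of task $t$ begins.
Multiply the factors $\exp(\ip{\ba_t}{\bm\zeta_{t,n}}-\ba_t^\top\bm\Gamma_{t,n}\ba_t/2)$, for $t\in[T]$
and $n\in H_j$, in the order of play. The partial products form a supermartingale, so
\begin{equation}\label{eq:super}
\E\exp\big(\ip{\A'}{\Xib_j}-\nu^2\fro{\A'}^2/2\big)\leq1 .
\end{equation}
Applying this to multiples of $\A'$ gives, for every $b>0$,
\begin{equation}\label{eq:tail}
\Prob\big(|\ip{\A'}{\Xib_j}|>\nu b\sqrt{2u},\ \fro{\A'}\leq b\big)\leq2e^{-u}.
\end{equation}
The first claim follows from \eqref{eq:tail} with $\A'=\A$, together with
$|\ip\A{\D_j}|\leq\nu\sqrt u\fro\A$.

Next let $\mb Z$ be an independent standard Gaussian matrix. Using \eqref{eq:super} conditionally on
$\mb Z$,
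\[
\E\,e^{\fro{\Pib\Xib_j}^2/(4\nu^2)}=\E\,e^{\ip{\Pib\mb Z}{\Xib_j}/(\sqrt2\nu)}
\leq\E\,e^{\fro{\Pib\mb Z}^2/4}\leq2^{qT/2}.
\]
So $\max_j\fro{\Pib\Xib_j}\leq b:=2\nu\sqrt{qT+u}$, except with probability $2e^{-u}$. Now apply
\eqref{eq:tail} with $j=2$ and $\A'=\Pib\Xib_1$, which is allowed because $H_1$ precedes $H_2$ in each
task. Bounding the terms that contain some $\D_j$ by Cauchy--Schwarz, we get
\[
|\ip{\Pib\Er_1}{\Er_2}|\leq\nu b\sqrt{2u}+2\nu b\sqrt u+\nu^2u .\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{th:spectral} and \ref{th:short}}\label{app:repr}

\begin{proof}[Proof of Theorem~\ref{th:spectral}]
Let $\Er_j=\What_j-\W$. By polar decomposition, $\W=\sqrt T\,\M^{1/2}\mb J$ with $\opn{\mb J}\leq1$.
Then
\begin{equation}\label{eq:Mhat}
\Mhat=\M+\M^{1/2}\De_1+\De_1^\top\M^{1/2}+\De_2,\qquad
\De_1=\frac{\mb J(\Er_1+\Er_2)^\top}{2\sqrt T},\quad
\De_2=\frac{\Er_1\Er_2^\top+\Er_2\Er_1^\top}{2T}.
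\end{equation}
Take $u=7d\ell$. Lemma~\ref{le:decor} with $\W^*=\W$, or Lemma~\ref{le:replay}, gives
$\max_j\fro{\D_j}^2\leq\nu^2u$ except with probability $\delta/16$. Apply Lemma~\ref{le:cross} with
$\A=\bv\bu^\top\mb J$ and $\Pib=\bu\bu^\top$, for all pairs $\bu,\bv$ in a $1/4$-net of the sphere. The
added failure probability is at most $81^d\cdot8e^{-u}\leq\delta/16$. We obtain
\[
\opn{\De_1}^2\leq\omega:=C_2\chi^2\ell^2\frac d{mT}\leq\tau,\qquad\opn{\De_2}\leq\tau .
\]
The rest of the argument is deterministic.

For unit $\bv\perp\ran(\B)$ we have $\bv^\top\Mhat\bv=\bv^\top\De_2\bv\leq\tau$. By the min-max
principle, $\hat r\leq r$. For any unit $\bv$, \eqref{eq:Mhat} gives
\[
\bv^\top\Mhat\bv\geq\big(\norm{\M^{1/2}\bv}-\sqrt\tau\big)^2-2\tau .
\]
So the eigenvalues of $\Mhat$ on $\ran(\Q)$ lie in $[-2\tau,\tau]$, and $\opn{\Q\Mhat}\leq2\tau$. Taking
$\bv\in\ran(\Q)$ also gives $\opn{\Q\M^{1/2}}\leq3\sqrt\tau$, whence $\tr(\Q\M)\leq9r\tau$.

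Let $\w\in\ran(\B)$ and $\mb g=(\M+\tau\I)^{-1}\w$. By \eqref{eq:Mhat},
\[
\Q\w=\Q\big(\Mhat-\M^{1/2}\De_1-\De_2+\tau\I\big)\mb g-\Q\De_1^\top\M^{1/2}\mb g ,
\]
so $\norm{\Q\w}\leq7\tau\norm{\mb g}+\sqrt\omega\,\norm{\M^{1/2}\mb g}$. Since $\tau\geq\phi_0$ and
$\w\in\ran(\B)$, we have $\norm{\M^{1/2}\mb g}^2\leq h(\w)$ and
$\norm{\mb g}^2\leq h(\w)/(\lambda_T+\phi_0)$. Finally, write $\phi_0=a+b$ with $a=d/(mT)$ and
$b=\sqrt{d/T}/m$. Then
\[
\frac{\phi_0^2}{\lambda_T+\phi_0}\leq2a+\frac{2b^2}{\lambda_T+b}\leq2\phi(\lambda_T),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:short}]
We select a subspace by pairwise tests, in the spirit of \citet{birge}. Let $\mathcal N$ be an
$e^{-\ell}$-net of the unit sphere of $\R^d$ with $|\mathcal N|\leq e^{2d\ell}$. Let $\mathcal U$ be the
family of subspaces spanned by at most $m/(400\chi^2\ell)$ points of $\mathcal N$, including $\{\mb0\}$.
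At most $e^{2id\ell}$ of them have dimension $i$. For $U,U'\in\mathcal U$, compute the decorrelated
sketches in $V=U+U'$, and put
\[
\Pib=\Pb_V-\Pb_U,\qquad s=\dim U+\dim U',\qquad Z(U,U')=\ip{\Pib\What_1}{\What_2}.
\]
Accept $U$ if $Z(U,U')\leq Ts\tau$ for all $U'\in\mathcal U$. The estimator is an orthonormal basis of
an accepted subspace $\widehat U$ of least dimension. If none is accepted, take $\widehat U=\{\mb0\}$.

Let $U^*$ be spanned by net points closest to the columns of $\B$. In regime (S), $U^*\in\mathcal U$ and
$1\leq\dim U^*\leq r$. Put $\W^*=\Pb_{U^*}\W$, so that $\norm{\w_t-\w_t^*}^2\leq re^{-2\ell}$. By
\eqref{eq:G} and Markov's inequality, except with probability $e^{-\ell}$,
\[
\sum_{t,n}\ip{\x_{t,n}}{\w_t-\w_t^*}^2\leq TmrG^2e^{-\ell}\leq G^2 .
\]
We work on this event. Consider a pair $(U,U')$ in which one member is $U^*$, so that $V\supseteq U^*$.
Apply Lemmas~\ref{le:decor} and~\ref{le:cross} with $u=4sd\ell$ and $\A=\Pib\W^*$, noting that
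$\dim V\leq s$. Except with probability $10e^{-u}$,
\begin{equation}\label{eq:test}
\big|Z(U,U')-\fro{\Pib\W^*}^2\big|\leq6\nu\sqrt u\,\fro{\Pib\W^*}+C\nu^2\sqrt{u(sT+u)}
\leq\tfrac12\fro{\Pib\W^*}^2+Ts\tau .
\end{equation}
The failure probabilities of all such pairs sum to at most
$20\sum_{i\geq0}e^{2id\ell-4(i+1)d\ell}\leq e^{-\ell}$.

If $U=U^*$, then $\Pib\W^*=\mb0$. So \eqref{eq:test} shows that $U^*$ is accepted, and $\hat r\leq r$.
For the pair $(\widehat U,U^*)$ we have $\Pib\W^*=\Q\W^*$ and $s\leq2r$. As $\widehat U$ is accepted,
\eqref{eq:test} gives $\fro{\Q\W^*}^2\leq8Tr\tau$. Therefore
$\tr(\Q\M)=\fro{\Q\W}^2/T\leq16r\tau+2re^{-2\ell}\leq18r\tau$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Let $d'=d-r\geq d/2$. A decision set consists of the arms $(\mb c,\x)$ and $(\mb c,-\x)$, repeated if
$K>2$, where $\mb c\in\R^r$ and $\x\in\R^{d'}$ are independent standard Gaussian vectors. The sign chosen
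by a greedy rule does not depend on $\mb c$, so every greedy arm has second moment $\I$. We write
$I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{le:info}
Let $\w_{T+1}=(\ba,\bu)\in\R^r\times\R^{d'}$ be random, and let $\Pb$ be a fixed projector of rank $q$.
Suppose that, given any value of $\ba$, we have $\bu\sim\mathcal N(\mb0,\rho^2\Pb/q)$ with
$\rho=\rho(\ba)$, and $I(\bu;\text{\rm training data})\leq q/100$. Suppose also that
$\bar\rho^2:=\E\rho^2\leq q/(100N)$ and $\E\rho\geq0.79\bar\rho$. Then
$\E[R(N)\mid\Ecal]\geq N\bar\rho/10$ for every event $\Ecal$ with $\Prob(\Ecal)\geq0.99$.
\end{lemma}

\begin{proof}
Condition on $\ba$. Let $\Hcal$ be the learner's information before a given round, including its random
seed. Each earlier round of the new task adds at most $\E\ip\x\bu^2/2=\rho^2/2$ to the information on
$\bu$. Hence $J:=I(\bu;\Hcal)\leq q/100+N\rho^2/2$. Let $\widehat\bu=\E[\bu\mid\Hcal]$. Gaussian laws
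maximize entropy for a given second moment, so $\E\norm{\bu-\widehat\bu}^2\geq\rho^2e^{-2J/q}$. It
follows that $\E\norm{\widehat\bu}^2\leq2\rho^2J/q$.

The regret of the round is $|\ip\x\bu|-\sigma\ip\x\bu$, where the sign $\sigma$ is a function of
$(\Hcal,\mb c,\x)$. Its mean is at least $\sqrt{2/\pi}\,(\E\norm\bu-\E\norm{\widehat\bu})$. Comparing the
Euclidean and $\ell_1$ norms gives $\E\norm\bu\geq\sqrt{2/\pi}\,\rho$. So the mean is at least
$0.52\rho-0.8\rho^2\sqrt{N/q}$. Averaging over $\ba$ gives $\E R(N)\geq0.3N\bar\rho$. Since
$\E R(N)^2\leq4N^2\bar\rho^2$, the complement of $\Ecal$ contributes at most $0.2N\bar\rho$.
\end{proof}

It suffices to treat each term of $\Phi_\lambda$ separately, capped at $\Rsc$. We may draw the task law
itself at random from $\mathcal P_\lambda$.

\paragraph{The term $\sqrt{rN}$.} Let $\Pb$ project onto $r$ of the last $d'$ coordinates, and take
$\ba=\mb0$ and $\rho^2=(1\wedge r/N)/100$. With probability $1/2$, draw $\bu$ from
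$\mathcal N(\mb0,\rho^2\Pb/r)$ conditioned on $\Ecal=\{\norm\bu\leq1\}$. Otherwise draw it uniformly from
the unit sphere of $\ran(\Pb)$. This law belongs to $\mathcal P_{1/(2r)}\subseteq\mathcal P_\lambda$. The
new task is independent of the training data, and $\Prob(\Ecal)\geq0.99$ by Markov's inequality.
Lemma~\ref{le:info}, applied to the first component, gives $\E R(N)\geq c(N\wedge\sqrt{rN})$.

\paragraph{The term $(r/T)\Rsc$, for $\lambda=0$.} Take $\ba=\mb0$ and $\rho^2=(1\wedge d'/N)/100$. Draw
$r\wedge T$ independent vectors from $\mathcal N(\mb0,\rho^2\I/d')$ conditioned on the unit ball. The
task law gives mass $1/(2T)$ to each of them, and the remaining mass to $\mb0$. With probability at least
$(r\wedge T)/(4T)$, the new task is one of these vectors and that vector was not drawn in training. It is
then independent of the training data. Lemma~\ref{le:info} with $q=d'$ gives
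$\E R(N)\geq c(1\wedge r/T)\Rsc$.

\paragraph{The term $N\sqrt{r\phi(\lambda)}$.} For a small absolute constant $c_1\in(0,1]$ put
\[
s=c_1\min\{\phi(\lambda),\ \lambda_*,\ d/(rN)\},\qquad \bar\lambda=2\lambda\vee s\leq2\lambda_*,\qquad
\gamma^2=s/\bar\lambda\leq1 .
\]
Let $\Th\in\R^{d'\times r}$ have i.i.d.\ $\mathcal N(0,\gamma^2/d')$ entries. Independently draw
$\ba_t\sim\mathcal N(\mb0,\bar\lambda\I_r)$, and set $\w_t=(\ba_t,\Th\ba_t)$.

\emph{Step 1: truncation.} Let $\Ecal$ be the event that $\opn\Th\leq C'$ and $\norm{\ba_t}\leq1/(2C')$
for all $t\leq T+1$. By standard Gaussian tail bounds, $\Prob(\Ecal)\geq0.99$ if the absolute constant
$C'\geq1$ is large and $c_*$ is small. Given $\Ecal$ and $\Th$, the tasks are i.i.d.\ in the unit ball of
an $r$-dimensional subspace. By Cauchy--Schwarz, the truncation lowers the second moment of $\ba_t$ in
any direction by at most $\sqrt3\bar\lambda/10$. The map $\ba\mapsto(\ba,\Th\ba)$ does not decrease
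norms, so the task law lies in $\mathcal P_{\bar\lambda/2}\subseteq\mathcal P_\lambda$. It is therefore
enough to bound $\E[R(N)\mid\Ecal]$ in the untruncated model.

\emph{Step 2: removing adaptivity.} In each training round, reveal $\mb c$, $\x$,
$\ip{\mb c}{\ba_t}+\xi$ and $\ip\x{\Th\ba_t}+\xi'$, with independent $\xi,\xi'\sim\mathcal N(0,1/2)$.
The sum or the difference of the last two numbers is distributed as the reward of the corresponding arm.
Any adaptive training phase can thus be simulated from these data, which we denote by $\mathcal Z$. For
one task they consist of standard Gaussian matrices $\mb C\in\R^{m\times r}$ and $\X\in\R^{m\times d'}$
and of the vectors $\mb y=\mb C\ba+\bm\xi$ and $\mb y'=\X\Th\ba+\bm\xi'$. The tasks are independent given
$\Th$, and $(\mb C,\X,\mb y)$ is independent of $\Th$. Hence
\[
I(\Th;\mathcal Z)\leq TI_1,\qquad I_1:=I(\Th;\mb y'\mid\mb C,\X,\mb y).
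\]

\emph{Step 3: the information in one task.} We claim that
\begin{equation}\label{eq:I1}
I_1\leq18\,rms\,(1\wedge m\bar\lambda).
\end{equation}
The quantity $I_1$ is at most the mean Kullback--Leibler divergence of the conditional law of $\mb y'$
from any reference law that does not depend on $\Th$. With the reference $\mathcal N(\mb0,\I/2)$,
convexity gives $I_1\leq\E\norm{\X\Th\ba}^2=rms$.

For the other bound, note that given $(\mb C,\mb y)$ we have $\ba\sim\mathcal N(\widehat\ba,\bm\Omega)$,
where $\bm\Omega=(\bar\lambda^{-1}\I+2\mb C^\top\mb C)^{-1}$. Since
$\bar\lambda\I-2\bar\lambda^2\mb C^\top\mb C\preceq\bm\Omega\preceq\bar\lambda\I$,
\[
\E\norm{\widehat\ba}^2=r\bar\lambda-\E\tr\bm\Omega\leq2mr\bar\lambda^2 .
\]
Given also $\X$ and $\Th$, the law of $\mb y'$ is $\mathcal N(\X\Th\widehat\ba,\ \I/2+\X\Hb\X^\top)$
with $\Hb=\Th\bm\Omega\Th^\top$. Take the reference $\mathcal N(\mb0,(1/2+v)\I)$, where
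$v=\E[\tr\Hb\mid\mb C]$. Both covariances dominate $\I/2$, and $z-1-\log z\leq(z-1)^2/z$ for $z>0$. So
the divergence is at most
\[
\norm{\X\Th\widehat\ba}^2+2\fro{\X\Hb\X^\top-v\I}^2 .
\]
The first term has mean at most $2m^2r\bar\lambda^2\gamma^2$. For the second, Gaussian moment formulas
and $r\leq d'$ give
\begin{gather*}
\E\fro{\X\Hb\X^\top-v\I}^2=m(m+1)\,\E\fro\Hb^2+m\,\E(\tr\Hb-v)^2,\\
\E\fro\Hb^2\leq\bar\lambda^2\,\E\fro{\Th^\top\Th}^2\leq3r\bar\lambda^2\gamma^4,\qquad
\E(\tr\Hb-v)^2=\frac{2\gamma^4}{d'}\E\fro{\bm\Omega}^2\leq2\bar\lambda^2\gamma^4 .
\end{gather*}
As $\gamma\leq1$, we get $I_1\leq18m^2r\bar\lambda^2\gamma^2=18\,rms\cdot m\bar\lambda$. This proves
\eqref{eq:I1}.

\emph{Step 4: the information on the new task.} The columns of $\Th$ are independent, so
$\sum_{i=1}^rI(\Th\mb e_i;\mathcal Z)\leq I(\Th;\mathcal Z)$. For an orthogonal matrix $\mb O$, the
substitution $(\Th,\ba_t,\mb C_t)\mapsto(\Th\mb O,\mb O^\top\ba_t,\mb C_t\mb O)$ preserves the joint law
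and acts bijectively on $\mathcal Z$. Hence $I(\Th\mb e;\mathcal Z)$ is the same for all unit vectors
$\mb e$, and
\[
I(\Th\mb e;\mathcal Z)\leq18\,Tms\,(1\wedge m\bar\lambda).
\]
If the first summand of $\phi(\lambda)$ in \eqref{eq:phi} is the larger one, then $Tms\leq2c_1d$.
Otherwise $s\leq2c_1\min\{\sqrt{d/T}/m,\ d/(m^2T\lambda)\}$, and so
$Tm^2s\bar\lambda=Tm^2(2s\lambda\vee s^2)\leq4c_1d$. In both cases
$I(\Th\mb e;\mathcal Z)\leq d'/100$ for small $c_1$.

We now apply Lemma~\ref{le:info} with $q=d'$ and $\rho=\gamma\norm{\ba_{T+1}}$. Here
$\bar\rho^2=rs\leq d'/(100N)$ and $\E\rho\geq\sqrt{2/\pi}\,\bar\rho$. Since
$r\lambda_*\geq c/\log(2T)$, we conclude that
\[
\E[R(N)\mid\Ecal]\geq\frac{N\sqrt{rs}}{10}
\geq\frac c{\sqrt{\log(2T)}}\min\big\{\Rsc,\ N\sqrt{r\phi(\lambda)}\big\}.
\]
Together with the two previous constructions, this proves Theorem~\ref{th:lower}.\qed

\end{document}
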